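\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=red]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\CN}{\mathcal{C}_N}
\newcommand{\op}{{\rm op}}

\begin{document}
\title{\bf A short proof of bulk universality for deformed GinUEs with bounded normal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

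\begin{abstract}
For the deformed complex Ginibre ensemble with a fixed time parameter and a bounded normal mean matrix, we give a short proof that the local correlation functions at a point uniformly inside the bulk agree with the Ginibre ones up to $O(N^{-1/2})$. This contains a theorem of L.~Zhang on mean matrices with a bounded number of distinct eigenvalues. The two integrals produced by the partial Schur decomposition are governed by one function and its reciprocal, so that a single Taylor expansion evaluates both.
\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}
We study the following model.

\begin{definition}\label{def}
Given an $N\times N$ complex matrix $X_0$ and a time parameter $\tau>0$, the deformed complex Ginibre ensemble (deformed GinUE) with mean $X_0$ is the random matrix $X$ with density
\[
\Big(\frac{N}{\pi\tau}\Big)^{N^2}e^{-\frac N\tau\Tr(X-X_0)(X-X_0)^*}.
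\]
Its correlation function $R_N^{(n)}(X_0;z_1,\dots,z_n)$ is the continuous density on $\mathbb C^n$ of the expected counting measure of ordered $n$-tuples of distinct eigenvalues.
\end{definition}

For $X_0=0$ and $\tau=1$, Ginibre \cite{Gi} found that, with $\zeta=(\zeta_1,\dots,\zeta_n)$,
\begin{equation}\label{ginibre}
N^{-n}R_N^{(n)}\Big(0;\frac{\zeta}{\sqrt N}\Big)
=\det\Big[\frac1\pi e^{-\frac12|\zeta_i|^2-\frac12|\zeta_j|^2}\sum_{l=0}^{N-1}\frac{(\zeta_i\overline{\zeta_j})^l}{l!}\Big]_{i,j=1}^n .
\end{equation}
On compact sets this converges, faster than any power of $N$, to
\[
\rho^{(n)}(\zeta):=\det\Big[\frac1\pi e^{-\frac12|\zeta_i|^2-\frac12|\zeta_j|^2+\zeta_i\overline{\zeta_j}}\Big]_{i,j=1}^n .
\]
Tao and Vu \cite{TV} obtained the same bulk statistics for matrices with independent entries under a four moment condition. Maltsev and Osman \cite{MO} removed that condition for complex i.i.d.\ entries. Their main step is bulk universality for the deformed GinUE when $X_0$ satisfies resolvent bounds of local law type, and their argument has been made quantitative in \cite{Os,CEK}. Independently of \cite{MO}, and building on \cite{LZ22,LZ23}, Zhang \cite{Zh} proved pointwise convergence with error $O(N^{-1/2})$ for normal mean matrices with a bounded number of distinct eigenvalues. Afanasiev, Shcherbina and Shcherbina \cite{ASS} used supersymmetry to prove weak convergence of the two-point function for rather general $X_0$.

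Our aim is a short proof of Zhang's theorem, including its error term. The only result on random matrices that we use without proof is \eqref{ginibre}.

\subsection{Main results}
Fix $a_1,\dots,a_m\in\mathbb C$, weights $c_\alpha\ge0$ with sum $1$, and a normal matrix $A_{m+1}$, possibly empty. Let
\begin{equation}\label{X0}
X_0=\diag\big(a_1\I_{r_1},\dots,a_m\I_{r_m},A_{m+1}\big),\qquad r_\alpha=c_\alpha N+O(1).
\end{equation}
A point $z_0$ is a bulk point if there is $t_0>0$ with
\begin{equation}\label{t0}
\sum_{\alpha=1}^m\frac{\tau c_\alpha}{|a_\alpha-z_0|^2+t_0}=1 .
\end{equation}
For such a point put
\[
P_0=\sum_{\alpha=1}^m\frac{c_\alpha(a_\alpha-z_0)}{(|a_\alpha-z_0|^2+t_0)^2},\qquad
P_1=\sum_{\alpha=1}^m\frac{c_\alpha}{(|a_\alpha-z_0|^2+t_0)^2},\qquad
\sigma_0=t_0P_1+\frac{|P_0|^2}{P_1}.
\]

\begin{theorem}\label{main}
Fix $n\ge1$ and $\tau>0$. Let $X_0$ be as in \eqref{X0} and let $z_0$ be a bulk point. Then, as $N\to\infty$, uniformly for $\zeta$ in compact subsets of $\mathbb C^n$,
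\begin{equation}\label{maineq}
\frac1{(N\sigma_0)^n}R_N^{(n)}\Big(X_0;z_0+\frac{\zeta_1}{\sqrt{N\sigma_0}},\dots,z_0+\frac{\zeta_n}{\sqrt{N\sigma_0}}\Big)=\rho^{(n)}(\zeta)+O\big(N^{-\frac12}\big).
\end{equation}
\end{theorem}

The multiplicities in \eqref{X0} play no part in the proof. We deduce Theorem \ref{main} from the next statement, in which the change $X\mapsto(X-z_0)/\sqrt\tau$ has been used to set $z_0=0$ and $\tau=1$.

\begin{theorem}\label{uniform}
Fix $n\ge1$, $\kappa\in(0,1]$ and a compact set $\mathcal K\subset\mathbb C^n$. Let $\tau=1$, and let the mean be a normal matrix $A$ whose eigenvalues $b_1,\dots,b_N$ satisfy
\begin{equation}\label{hyp}
\max_k|b_k|\le\frac1\kappa,\qquad \frac1N\sum_{k=1}^N\frac1{|b_k|^2+t}=1\quad\text{for some }t\ge\kappa .
\end{equation}
Put
\[
p=\frac1N\sum_{k=1}^N\frac1{(|b_k|^2+t)^2},\qquad q=\frac1N\sum_{k=1}^N\frac{b_k}{(|b_k|^2+t)^2},\qquad \sigma=tp+\frac{|q|^2}{p}.
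\]
There are $C$ and $N_0$, depending only on $n,\kappa,\mathcal K$, such that for $N\ge N_0$ and $\zeta\in\mathcal K$,
\[
\Big|\frac1{(N\sigma)^n}R_N^{(n)}\Big(A;\frac{\zeta}{\sqrt{N\sigma}}\Big)-\rho^{(n)}(\zeta)\Big|\le\frac C{\sqrt N}.
\]
\end{theorem}

\begin{remark}
Zhang's result \cite[Theorem 1.2]{Zh} is the case of Theorem \ref{main} in which $A_{m+1}$ consists of a block $z_0\I_{r_0}$, a fixed normal block and a zero block of size $R_0$. The conditions $R_0\ge n$ and $a_\alpha\ne z_0$ imposed there are not needed here. We do not treat non-normal means or times $\tau\to0$, both of which are allowed in \cite{MO,Os}.
\end{remark}

\begin{remark}
Like \cite{MO,Zh}, we start from a Schur decomposition and a duality for characteristic polynomials. The simplification is in the asymptotic analysis.

In \cite{Zh} one integrates over a triangular matrix for each $a_\alpha$, subject to a matrix inequality, and the maximum lies on the boundary of the domain. This calls for a maximum lemma from \cite{LZ23}, nonlinear changes of variables on two scales, and explicit Hessians of size $m-1$. In \cite{MO,Os} the eigenvectors are removed one at a time. This gives $n$ nested spherical integrals involving successive random compressions of the mean. One then proves concentration on each sphere and carries resolvent estimates from each compression to the next. Normality of the mean does not remove these steps, because it is lost under compression.

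Here the triangular part of the Schur form is left unintegrated. The integral over eigenvectors then has weight $1/\Phi$, where $\Phi$ is the same function \eqref{Phi} that appears in the dual integral. One expansion of $\Phi$ serves for both integrals, and their large factors cancel. The tails follow from two elementary inequalities, and Wick's formula replaces concentration. There is no induction over eigenvectors, no normalising constant is computed, and the Harish-Chandra--Itzykson--Zuber formula is not used.
\end{remark}

\begin{remark}
Several ingredients come from earlier work. The partial Schur decomposition goes back to \cite{EKS}, and Proposition \ref{schur} is a form of \cite[Corollary 4.2]{MO}. Lemma \ref{duality} is the duality of \cite{Gr,LZ22}; see \cite{NK} for zero mean. Our proof of it follows the diffusion idea of \cite{Gr}, and the same computation with derivatives appears in \cite{Ha}. Fourier inversion on frames is \cite[Lemma 3.4]{MO}, where it is applied to single vectors, and minors of the inverse are used there too to handle compressions. Han \cite{Ha} works with a whole Schur frame and its triangular part for centred block band matrices, and finds a cancellation of fluctuation determinants analogous to that of the powers of $p$ below. The idea of identifying the limit by comparison with the case of zero mean is used in \cite{ASS}.
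\end{remark}

\section{Integral representation of correlation functions}

\subsection{Notation}
Until the proof of Theorem \ref{main} we work under the assumptions of Theorem \ref{uniform}, with $N$ large and $\zeta$ in an arbitrary fixed compact set. By unitary invariance we may take $A=\diag(b_1,\dots,b_N)$. Put
\[
\e=N^{-\frac12},\qquad d_k=\frac1{|b_k|^2+t},\qquad \Gamma=\diag(d_1,\dots,d_N),
\]
and write $\langle\,\cdot\,\rangle$ for the average over $k=1,\dots,N$. Then
\begin{equation}\label{averages}
\langle d\rangle=1,\qquad\langle d^2\rangle=p,\qquad\langle bd^2\rangle=q,\qquad\langle|b|^2d^2\rangle=1-tp .
\end{equation}

The positive constants $c,C$ and those in $O(\cdot)$ depend only on $n$, $\kappa$ and the compact set. Since \eqref{hyp} forces $t\le1$, the numbers $t,d_k,p,\sigma$ lie between $c$ and $C$, and $|q|\le C$. The symbol $\CN$ denotes a positive number that may change from one formula to the next but \emph{depends only on $N$ and $n$}. We write $\|\cdot\|$ for the Hilbert--Schmidt norm and $\|\cdot\|_\op$ for the operator norm. Scalars are identified with multiples of the identity matrix.

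\subsection{Matrix variables and two exact formulas}
Let $T$ be a strictly upper triangular complex $n\times n$ matrix, and set
\[
Z=\diag(\zeta_1,\dots,\zeta_n),\qquad M=Z+T,\qquad\Delta(\zeta)=\prod_{i<j}(\zeta_i-\zeta_j).
\]
A \emph{frame} is an $N\times n$ matrix $Q$ with $Q^*Q=1$, and $\mu$ is the invariant probability measure on frames. We complete a frame to a unitary matrix $(Q,Q_\perp)$ and put $A_Q=Q_\perp^*AQ_\perp$. Integrals in $K$ run over Hermitian $n\times n$ matrices, with the Lebesgue measure defined by $\|\cdot\|$. Integrals in $U$ use the Haar probability measure on $\mathcal U(n)$.

We use two standard formulas. In polar coordinates $QH^{1/2}$, with $H>0$, Lebesgue measure on $\mathbb C^{N\times n}$ is
\begin{equation}\label{polar}
\CN(\det H)^{N-n}\dd\mu(Q)\dd H .
\end{equation}
For square matrices the determinant is thus absent. Also, for every complex $n\times n$ matrix $L$,
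\begin{equation}\label{gauss}
\int e^{-\frac p2\Tr(K-L)^2}\dd K=\Big(\frac{2\pi}p\Big)^{\frac{n^2}2}.
\end{equation}

Below, $G$ denotes a square matrix with independent centred circular complex Gaussian entries of variance $1/N$, of the size required by the context.

\begin{proposition}\label{schur}
With $D(Q)=\E\prod_{i=1}^n|\det(A_Q+G-\e\zeta_i)|^2$, we have
\begin{equation}\label{schureq}
R_N^{(n)}(A;\e\zeta)=\CN|\Delta(\zeta)|^2\iint D(Q)\,e^{-N\|AQ-\e QM\|^2}\dd\mu(Q)\dd T .
\end{equation}
\end{proposition}

\begin{proof}
Almost surely $X$ has simple spectrum. Each ordered $n$-tuple $\e\zeta$ of distinct eigenvalues then determines a flag of invariant subspaces of dimensions $1,\dots,n$, and a decomposition
\[
X=\mathcal Q\mathcal T\mathcal Q^*,\qquad\mathcal Q=(Q,Q_\perp),\qquad\mathcal T=\begin{bmatrix}\e M&X''\\0&X'\end{bmatrix}.
\]
With $\Omega=\mathcal Q^*{\rm d}\mathcal Q$ we have $\mathcal Q^*({\rm d}X)\mathcal Q={\rm d}\mathcal T+\Omega\mathcal T-\mathcal T\Omega$. For $j\le n$ let $\omega_j$ be the part of the $j$th column of $\Omega$ below the diagonal. These forms give the invariant measure on flags. The same part of $\mathcal Q^*({\rm d}X)\mathcal Q$ equals $(\e\zeta_j-\mathcal T_j)\omega_j$ plus terms in $\omega_1,\dots,\omega_{j-1}$, where $\mathcal T_j$ is $\mathcal T$ without its first $j$ rows and columns. The differential is therefore block triangular, and the Jacobian is
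\[
\CN\prod_{j=1}^n|\det(\mathcal T_j-\e\zeta_j)|^2=\CN|\Delta(\zeta)|^2\prod_{j=1}^n|\det(X'-\e\zeta_j)|^2 .
\]
Moreover,
\[
\|X-A\|^2=\|AQ-\e QM\|^2+\|X''-Q^*AQ_\perp\|^2+\|X'-A_Q\|^2 .
\]
Integration over $X''$ and $X'$ gives \eqref{schureq}, whose right side is continuous in $\zeta$.
\end{proof}

\begin{lemma}\label{duality}
For a square matrix $B$ and an $n\times n$ matrix $Y$, let
\[
\mathcal M(B,Y)=\begin{bmatrix}\I_n\otimes B-\e Z\otimes\I&-Y^*\otimes\I\\ Y\otimes\I&\I_n\otimes B^*-\e Z^*\otimes\I\end{bmatrix}.
\]
Then
\[
\E\prod_{i=1}^n|\det(B+G-\e\zeta_i)|^2=\Big(\frac N\pi\Big)^{n^2}\int e^{-N\|Y\|^2}\det\mathcal M(B,Y)\dd Y .
\]
\end{lemma}

\begin{proof}
Regard $P=\det\mathcal M(B,Y)$ as a polynomial in the entries of $B,B^*,Y,Y^*$, taken as independent variables. Put $\mathcal L_B=\sum_{k,l}\partial_{B_{kl}}\partial_{(B^*)_{lk}}$, and define $\mathcal L_Y$ in the same way. Gaussian averaging of a polynomial is the heat flow, so the two sides are the values of $e^{\mathcal L_B/N}P$ and $e^{\mathcal L_Y/N}P$ at $Y=Y^*=0$. The two operators commute, and it suffices to show that $\mathcal L_BP=\mathcal L_YP$.

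Label the rows and columns of $\mathcal M$ by triples $sik$, where $s\in\{1,2\}$, $i\le n$, and $k$ is an index of $B$. Let $\partial_{u,v}$ be the derivative in the entry $(u,v)$. The determinant is antisymmetric in its columns, so $\partial_{u,v}\partial_{u',v'}\det=-\partial_{u,v'}\partial_{u',v}\det$. Hence
\[
\mathcal L_BP=\sum_{i,j,k,l}\partial_{1ik,1il}\,\partial_{2jl,2jk}\det
=-\sum_{i,j,k,l}\partial_{1ik,2jk}\,\partial_{2jl,1il}\det=\mathcal L_YP.\qedhere
\]
\end{proof}

\subsection{Sketch of the proof for Theorem \ref{uniform}}
For complex $n\times n$ matrices $K,V,W$ define
\begin{equation}\label{Phi}
\Phi(K,V,W)=e^{-N\Tr(t+\e K)}\prod_{k=1}^N\det\Big(t+\e K+(b_k-\e V)(\bar b_k-\e W)\Big),\qquad\Phi_0=\Phi(0,0,0).
\end{equation}
We shall write $D(Q)$ as an integral with weight $\Phi(K,Z,W)$, where $W$ is similar to $Z^*$. The integral over $Q$ will become an integral with weight $1/\Phi(\ii K,M,M^*)$. In both cases the last two arguments have eigenvalues $\zeta_i$ and $\bar\zeta_i$, and the large part of $\Phi$ depends on nothing else. That part is
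\begin{equation}\label{Lambda}
\Lambda:=\Phi_0\exp\Big\{\re\sum_{i=1}^n\Big(-2\sqrt N\langle\bar bd\rangle\zeta_i+\Big(\frac{\bar q^2}p-\langle\bar b^2d^2\rangle\Big)\zeta_i^2\Big)\Big\}=\Phi_0\,e^{O(\sqrt N)}.
\end{equation}
To state the two asymptotic formulas, put
\begin{equation}\label{g}
g(Q)=\left(\det\begin{bmatrix}Q^*A^*\Gamma Q&t\,Q^*\Gamma Q\\-Q^*\Gamma Q&Q^*A\Gamma Q\end{bmatrix}\right)^{n},\qquad
J(\zeta)=\int e^{\Tr ZU^*Z^*U}\dd U .
\end{equation}
Note that $|g|\le C$ on frames.

\begin{proposition}\label{propD}
Uniformly over all frames $Q$,
\[
D(Q)=\CN\,\Lambda\,p^{-\frac{n^2}2}\big(g(Q)J(\sqrt\sigma\zeta)+O(\e)\big).
\]
\end{proposition}

\begin{proposition}\label{propQ}
Let $\gamma_1=1$ and $\gamma_g=(p\sigma)^{n^2}$. For $f=1$ and $f=g$, with the same $\CN$ in both cases,
\[
\iint f(Q)\,e^{-N\|AQ-\e QM\|^2}\dd\mu(Q)\dd T
=\CN\,\Lambda^{-1}p^{-\frac{n^2}2}\sigma^{-\frac{n(n-1)}2}e^{-\sigma\|Z\|^2}\big(\gamma_f+O(\e)\big).
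\]
\end{proposition}

When these are inserted into \eqref{schureq}, both $\Lambda$ and $p$ cancel. The leading term then depends on $A$ only through the scale $\sigma$, and it can be read off from the case $A=0$.

\subsection{Expansion and maximum lemmas}

\begin{lemma}\label{expansion}
Let $K,V,W$ be complex matrices such that $V$ has eigenvalues $\zeta_1,\dots,\zeta_n$ and $W$ has eigenvalues $\bar\zeta_1,\dots,\bar\zeta_n$. If $r:=\|K\|+\|V\|+\|W\|\le c\sqrt N$, then
\[
\Phi(K,V,W)=\Lambda\exp\Big\{\sigma\Tr VW-\frac p2\Tr\Big(K-\frac{\bar qV+qW}p\Big)^2+O(\e r^3)\Big\}.
\]
\end{lemma}

\begin{proof}
The $k$th determinant in \eqref{Phi} is $d_k^{-n}\det(1+E_k)$, where
\[
E_k=\e d_k(K-\bar b_kV-b_kW)+\e^2d_kVW=O(\e r).
\]
We have $\det(1+E_k)=\exp\{\Tr E_k-\frac12\Tr E_k^2+O(\e^3r^3)\}$, and \eqref{averages} gives
\begin{align*}
\sum_k\Tr E_k&=\sqrt N\big(\Tr K-\langle\bar bd\rangle\Tr V-\langle bd\rangle\Tr W\big)+\Tr VW,\\
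\sum_k\Tr E_k^2&=p\Tr K^2-2\Tr K(\bar qV+qW)+2(1-tp)\Tr VW\\
&\qquad+\langle\bar b^2d^2\rangle\Tr V^2+\langle b^2d^2\rangle\Tr W^2+O(\e r^3).
\end{align*}
The term $\sqrt N\Tr K$ cancels against the exponential in \eqref{Phi}. After the square in $K$ is completed, the coefficient of $\Tr VW$ is $tp+|q|^2/p=\sigma$. The remaining terms involve only the traces of $V,V^2,W,W^2$, and they add up to the exponent in \eqref{Lambda}.
\end{proof}

\begin{lemma}\label{maximum}
For all Hermitian $K$ and all $T$,
\begin{align}
\Phi(K,0,0)&\le\Phi_0\big(1+c\|\e K\|^2\big)^{-N}\qquad\text{if }t+\e K\ge0,\label{max1}\\
|\Phi(\ii K,M,M^*)|&\ge\Phi_0\,e^{-C\sqrt N}\big(1+c\|\e K\|^2+c\|\e T\|^2\big)^{N/2}.\label{max2}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{max1}, let $\lambda_j$ be the eigenvalues of $\e K$, and put $u_{jk}=d_k\lambda_j\ge-1$. Since $\sum_kd_k=N$, we have $\Phi(K,0,0)=\Phi_0\prod_{j,k}(1+u_{jk})e^{-u_{jk}}$. Now use
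\[
e^u\ge1+u+\frac{u^2}2+\frac{u^3}6\ge(1+u)\Big(1+\frac{u^2}6\Big).
\]

For \eqref{max2}, fix $k$ and put $B=b_k-\e M$ and $S=t+BB^*$. By the Cauchy--Binet formula, $\det S$ is the sum of $t^{n-l}|\det B'|^2$ over all $l\times l$ submatrices $B'$ of $B$, for $0\le l\le n$. Keep only the principal submatrices and the single off-diagonal entries. As $B$ is triangular, this gives
\[
\det S\ge\prod_{i=1}^n\big(t+|b_k-\e\zeta_i|^2\big)+t^{n-1}\|\e T\|^2 .
\]
The matrix $S^{-1/2}KS^{-1/2}$ is Hermitian, and $S\ge t$ implies $\det S\ge t^{n-1}\|S\|_\op$. Hence
\[
|\det(S+\ii\e K)|^2\ge(\det S)^2\big(1+\|\e S^{-1/2}KS^{-1/2}\|^2\big)\ge(\det S)^2+t^{2n-2}\|\e K\|^2 .
\]
The right side is at least $d_k^{-2n}(1-C\e)(1+c\|\e K\|^2+c\|\e T\|^2)$. Take the product over $k$.
\end{proof}

We apply the Laplace method in the following form. Its data may depend on $N$ and on other parameters, as long as the constants do not.

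\begin{lemma}\label{laplace}
Let $F$ and $\psi$ be measurable complex functions on a Euclidean space of fixed dimension, with $\re\psi(x)\le C-c|x|^2$, and let $|\gamma|\le C$. Suppose that
\begin{enumerate}
\item[\rm(i)] $F(x)=\big(\gamma+O(\e(1+|x|))\big)\exp\big\{\psi(x)+O(\e(1+|x|^3))\big\}$ for $|x|\le c\sqrt N$;
\item[\rm(ii)] $|F(x)|\le e^{C\sqrt N}(1+c|\e x|^2)^{-N/2}$ for all $x$.
\end{enumerate}
Then $\int F=\gamma\int e^\psi+O(\e)$.
\end{lemma}

\begin{proof}
For $|x|\le\delta\sqrt N$ we have $\e|x|^3\le\delta|x|^2$. If $\delta$ is a small constant, then (i) and $|e^w-1|\le|w|e^{|w|}$ give $|F-\gamma e^\psi|\le C\e(1+|x|^3)e^{-c|x|^2/2}$ on this ball. Outside the ball, the integrals of $|F|$ and $|e^\psi|$ are exponentially small in $N$.
\end{proof}

\section{Proofs of the propositions and theorems}

\subsection{Proof of Proposition \ref{propD}}

{\bf Step 1: Polar coordinates.}
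Apply Lemma \ref{duality} with $B=A_Q$, and write $Y=UH^{1/2}$ with $H=t+\e K$. By \eqref{polar},
\begin{equation}\label{DF}
D(Q)=\CN\,\Lambda\iint F(K)\dd K\dd U,\qquad F(K)=\Lambda^{-1}e^{-N\Tr H}\det\mathcal M(A_Q,Y),
\end{equation}
where $F(K)=0$ unless $H>0$. We check the conditions of Lemma \ref{laplace}, uniformly in $U$ and $Q$. Both checks use the fact that $\mathcal M(A_Q,Y)$ is the compression of $\mathcal M(A,Y)$ by the isometry $\I_{2n}\otimes Q_\perp$.

\medskip
\noindent{\bf Step 2: Local expansion.}
Let $\|K\|\le c\sqrt N$, and put $W=Y^{-1}Z^*Y=U^*Z^*U+O(\e\|K\|)$. Conjugation by $\diag(\I_n,Y)\otimes\I$ commutes with the compression and turns $\mathcal M(A,Y)$ into
\[
\mathcal N=\begin{bmatrix}\I_n\otimes A-\e Z\otimes\I&-H\otimes\I\\1&\I_n\otimes A^*-\e W\otimes\I\end{bmatrix}.
\]
The lower left block is the identity and $A$ is diagonal, so
\[
e^{-N\Tr H}\det\mathcal N=\Phi(K,Z,W).
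\]
Up to $O(\e(1+\|K\|))$ in operator norm, $\mathcal N$ is a direct sum of $n$ copies of
\[
\begin{bmatrix}A&-t\\1&A^*\end{bmatrix},\qquad\text{which has the bounded inverse}\qquad\begin{bmatrix}A^*\Gamma&t\Gamma\\-\Gamma&A\Gamma\end{bmatrix}.
\]
Thus $\mathcal N$ is invertible, and Jacobi's identity for complementary minors gives
\[
\frac{\det\mathcal M(A_Q,Y)}{\det\mathcal N}=\det\Big((\I_{2n}\otimes Q)^*\mathcal N^{-1}(\I_{2n}\otimes Q)\Big)=g(Q)+O\big(\e(1+\|K\|)\big).
\]
By Lemma \ref{expansion}, condition (i) holds with $\gamma=g(Q)$ and
\[
\psi(K)=\sigma\Tr ZU^*Z^*U-\frac p2\Tr\Big(K-\frac{\bar qZ+qU^*Z^*U}p\Big)^2 .
\]
Clearly $\re\psi(K)\le C-c\|K\|^2$.

\medskip
\noindent{\bf Step 3: Global bound.}
Let $h_1,\dots,h_n$ be the eigenvalues of $H>0$. With $Z$ replaced by $0$, the matrix $\mathcal M(A,Y)^*\mathcal M(A,Y)$ is the direct sum of the matrices $|b_k|^2+Y^*Y$ and $|b_k|^2+YY^*$. The singular values of $\mathcal M(A,Y)$ are then $(|b_k|^2+h_j)^{1/2}$, each taken twice. Restoring $Z$ moves them by at most $\eta:=\e(1+\|Z\|)$. Compression lowers the dimension by $2n^2$ and, for every $l$, does not increase the $l$th largest singular value. Therefore
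\[
|\det\mathcal M(A_Q,Y)|\le\eta^{-2n^2}\prod_{j,k}\Big(\sqrt{|b_k|^2+h_j}+\eta\Big)^2\le e^{C\sqrt N}\prod_{j,k}\big(|b_k|^2+h_j+\eta\big),
\]
where we used $(\sqrt y+\eta)^2\le(1+\eta)(y+\eta)$. It follows that
\[
|F(K)|\le e^{C\sqrt N}\Lambda^{-1}\Phi\big(K+1+\|Z\|,0,0\big).
\]
The shift of $K$ is bounded, so \eqref{max1} and \eqref{Lambda} give condition (ii).

Lemma \ref{laplace} and \eqref{gauss} now yield
\[
\int F(K)\dd K=\Big(\frac{2\pi}p\Big)^{\frac{n^2}2}g(Q)\,e^{\sigma\Tr ZU^*Z^*U}+O(\e).
\]
Integration over $U$ in \eqref{DF} finishes the proof.\qed

\subsection{Proof of Proposition \ref{propQ}}
Write $x=(K,T)$ and $|x|^2=\|K\|^2+\|T\|^2$.

\medskip
\noindent{\bf Step 1: A Gaussian average.}
Let $Q$ range over all of $\mathbb C^{N\times n}$, with rows $Q_1,\dots,Q_N$. Denote by $\E_x$ integration against the complex product measure
\[
\prod_{k=1}^N\Big(\frac N\pi\Big)^n\det(\Sigma_k)\,e^{-NQ_k\Sigma_kQ_k^*}\dd Q_k,\qquad\Sigma_k=t+\ii\e K+(b_k-\e M)(b_k-\e M)^* .
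\]
The Hermitian part of $\Sigma_k$ is at least $t$, so $\|\Sigma_k^{-1}\|_\op\le1/t$. By analytic continuation from the positive definite case, each factor has mass $1$, satisfies Wick's formula, and has covariance $\E_xQ_k^*Q_k=\Sigma_k^{-1}/N$. We claim that for $f=1$ and $f=g$,
\begin{equation}\label{wick}
|\E_xf|\le C\quad\text{for all }x,\qquad\E_xf=\gamma_f+O\big(\e(1+|x|)\big)\quad\text{for }|x|\le c\sqrt N .
\end{equation}

Only $f=g$ needs an argument. Each entry of the matrix in \eqref{g} has the form $\xi=\sum_k\beta_k\overline{Q_{ki}}Q_{kj}$ with $|\beta_k|\le C$, and $g$ is a fixed polynomial in these entries. Expand a product $\xi_1\cdots\xi_s$ as a sum over row indices $k_1,\dots,k_s$. By Wick's formula each term has average $O(N^{-s})$. The average factorises when the indices are distinct, and only $O(N^{s-1})$ terms have a repeated index. Hence, uniformly in $x$,
\[
\E_x(\xi_1\cdots\xi_s)=\E_x\xi_1\cdots\E_x\xi_s+O(N^{-1})=O(1).
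\]
For $|x|\le c\sqrt N$ we have $\Sigma_k^{-1}=d_k+O(\e(1+|x|))$. Up to an error of this size, the averages of $Q^*\Gamma Q$, $Q^*A\Gamma Q$ and $Q^*A^*\Gamma Q$ are therefore $p\I_n$, $q\I_n$ and $\bar q\I_n$. Substituting these values in \eqref{g} gives $(|q|^2+tp^2)^{n^2}=\gamma_g$, which proves \eqref{wick}.

\medskip
\noindent{\bf Step 2: Fourier inversion.}
Fix $T$, and push forward the finite measure
\[
f(Q)\,e^{-N\|AQ-\e QM\|^2-Nt\Tr(Q^*Q-1)}\dd Q
\]
on $\mathbb C^{N\times n}$ under the map $Q\mapsto Q^*Q-1$. By \eqref{polar}, the image has a density that is continuous at $0$, and its value there is $\CN$ times the left side of \eqref{fourier} below. Since
\[
\|AQ-\e QM\|^2+\Tr\big((t+\ii\e K)Q^*Q\big)=\sum_kQ_k\Sigma_kQ_k^*,
\]
the Fourier transform of this density at $N\e K$ equals $(\pi/N)^{nN}\,\E_xf/\Phi(\ii K,M,M^*)$. It is integrable in $K$ for large $N$, by \eqref{wick} and \eqref{max2}. Fourier inversion at $0$ gives
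\begin{equation}\label{fourier}
\int f(Q)\,e^{-N\|AQ-\e QM\|^2}\dd\mu(Q)=\CN\int\frac{\E_xf}{\Phi(\ii K,M,M^*)}\dd K .
\end{equation}

\medskip
\noindent{\bf Step 3: The Laplace method.}
Apply Lemma \ref{laplace} to $F(x)=\Lambda\,\E_xf/\Phi(\ii K,M,M^*)$. Condition (ii) follows from \eqref{max2}, \eqref{Lambda} and \eqref{wick}. By Lemma \ref{expansion} and \eqref{wick}, condition (i) holds with $\gamma=\gamma_f$ and
\[
\psi(x)=-\sigma\|Z\|^2-\sigma\|T\|^2-\frac p2\Tr(K+\ii L)^2,\qquad L=\frac{\bar qM+qM^*}p .
\]
The matrix $L$ is Hermitian and $\|L\|^2=2|q|^2p^{-2}\|T\|^2+O(1)$. Thus
\[
\re\psi(x)=-\frac p2\|K\|^2-tp\|T\|^2+O(1),
\]
as the lemma requires. Integrating first in $K$ by \eqref{gauss}, and then in $T$, we find
\[
\int e^{\psi(x)}\dd x=\Big(\frac{2\pi}p\Big)^{\frac{n^2}2}\Big(\frac\pi\sigma\Big)^{\frac{n(n-1)}2}e^{-\sigma\|Z\|^2}\ge c .
\]
The proposition follows on integrating \eqref{fourier} over $T$.\qed

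\subsection{Proofs of Theorems \ref{uniform} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{uniform}]
Insert Proposition \ref{propD} into \eqref{schureq}. The main term is evaluated by Proposition \ref{propQ} with $f=g$. The weight in \eqref{schureq} is positive, so the case $f=1$ bounds the error term. We obtain
\[
R_N^{(n)}(A;\e\zeta)=\CN\,\sigma^{\frac{n(n+1)}2}|\Delta(\zeta)|^2e^{-\sigma\|Z\|^2}\big(J(\sqrt\sigma\zeta)+O(\e)\big).
\]
Replace $\zeta$ by $\zeta/\sqrt\sigma$, which still lies in a fixed compact set. With $\Psi(\zeta)=|\Delta(\zeta)|^2e^{-\|Z\|^2}J(\zeta)$, the result is
\begin{equation}\label{almost}
\frac1{(N\sigma)^n}R_N^{(n)}\Big(A;\frac\zeta{\sqrt{N\sigma}}\Big)=\CN\big(\Psi(\zeta)+O(\e)\big).
\end{equation}
From now on $\CN$ is the number in \eqref{almost}. Neither $\CN$ nor $\Psi$ depends on $A$.

The matrix $A=0$ satisfies \eqref{hyp} with $t=\sigma=1$. For this choice, \eqref{almost} and \eqref{ginibre} give
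\[
\CN\big(\Psi(\zeta)+O(\e)\big)=\rho^{(n)}(\zeta)+O(\e)
\]
on every compact set. Since $J(0)=1$, there is a point at which $\Psi\ne0$, and evaluation there shows that $\CN=O(1)$. Hence $\CN\Psi=\rho^{(n)}+O(\e)$ on compact sets. Substituting both facts into \eqref{almost} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The matrix $(X-z_0)/\sqrt\tau$ is a deformed GinUE with time parameter $1$ and bounded normal mean $A=(X_0-z_0)/\sqrt\tau$. By \eqref{X0}, uniformly for $s$ near $t_0/\tau$,
\[
\frac1N\sum_{k=1}^N\frac1{|b_k|^2+s}=\sum_{\alpha=1}^m\frac{\tau c_\alpha}{|a_\alpha-z_0|^2+\tau s}+O(N^{-1}).
\]
At $s=t_0/\tau$ the sum on the right equals $1$, by \eqref{t0}, and has a negative derivative. So for large $N$, condition \eqref{hyp} holds with a fixed $\kappa$ and $t=t_0/\tau+O(N^{-1})$. In the same way,
\[
p=\tau^2P_1+O(N^{-1}),\qquad q=\tau^{\frac32}P_0+O(N^{-1}),\qquad\sigma=\tau\sigma_0+O(N^{-1}).
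\]
Put $\theta=\sqrt{\sigma/(\tau\sigma_0)}=1+O(N^{-1})$. In terms of the rescaled ensemble, the left side of \eqref{maineq} is
\[
\frac{\theta^{2n}}{(N\sigma)^n}R_N^{(n)}\Big(A;\frac{\theta\zeta}{\sqrt{N\sigma}}\Big)=\theta^{2n}\rho^{(n)}(\theta\zeta)+O\big(N^{-\frac12}\big)=\rho^{(n)}(\zeta)+O\big(N^{-\frac12}\big),
\]
by Theorem \ref{uniform} and the smoothness of $\rho^{(n)}$.
\end{proof}

\end{document}
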